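# MULTISTAGE STOCHASTIC PROGRAMS WITH INDIVIDUAL PROBABILITY CONSTRAINTS: SHARP STABILITY AND A LIMIT LAW AT ALMOST EVERY LEVEL

Claude

*Autonomous unpublished manuscript*

We study stochastic programs with $M\ge2$ random stages, autoregressive data, compact decision sets and individual probability constraints. The known stability analysis of this model needs constraint sets that are Lipschitz in the right-hand side. We remove this assumption at almost every vector of probability levels, provided that the reference law of the innovations has absolutely continuous marginals. For Lipschitz data, finite first moments and nonempty $\theta$-Hölder constraint sets, $0\le\theta<1$, the optimal value satisfies a Wasserstein bound with exponent $1/(2-\theta^{M-1})$, plus a linear quantile term. The exponent is best possible, and $\theta=0$ covers integer and nonconvex constraints. A local bound involving the Prokhorov metric and the distance of the supports needs only feasibility in place of nonempty constraint sets. Under nonempty constraint sets and a second moment condition, the empirical optimal value has a limit law at rate $N^{-1/2}$, although the empirical objective functions need not converge uniformly.

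*Keywords:* multistage stochastic programming, individual probability constraints, autoregressive sequence, Wasserstein metric, calmness, empirical estimates

*AMS Subject Classification:* 90C15, 90C31, 60F05

## 1. INTRODUCTION

Power scheduling, inventory management and financial planning require a sequence of decisions under uncertainty. Demands and prices are often modelled by autoregressive sequences, and the requirements of each period have to be met with prescribed probabilities. Many such models contain on/off decisions or other nonconvex features.

Mathematically, the optimal value is a function of the law of the innovations, and this law is seldom known exactly. Kaňková [11, Theorem 2] stated a bound on the change of the optimal value in terms of marginal Wasserstein distances and quantiles. For exponential tails she deduced empirical rates $N^{-\beta}$, $\beta<1/2$. Her central assumption is that the constraint sets are Lipschitz in the right-hand side. Integer variables generally violate it. Moreover, in dimension at least two the bound needs a correction: the marginal distances have to be replaced by the joint one (Example 1).

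Other multistage stability results rest on linear or convex structure [10, 17], or on Lipschitz cost-to-go functions [23, 24]. Limit theorems for empirical dynamic programming were obtained in [4, 14]. They allow general Lipschitz dynamics, but assume control sets independent of the state and an equicontinuity or linearization condition. Discontinuous integrands have been treated for one and two stages [7, 15, 19], using polyhedral or Vapnik–Chervonenkis structure.

We show that, in the model of [11], Lipschitz behaviour of the constraint sets is unnecessary outside a null set of probability levels, if the marginals are absolutely continuous. Theorem 1 treats Lipschitz data and nonempty $\theta$-Hölder constraint sets. The usual stage-by-stage argument gives the exponent $\theta^{M-1}$, which tends to zero with the horizon when $\theta<1$. We obtain $1/(2-\theta^{M-1})\ge1/2$, and Theorem 2 shows that this is sharp. Theorem 3 drops nonemptiness of the constraint sets at the price of a support term. Theorem 4 gives the rate $N^{-1/2}$ and the limit law for any fixed number of stages. It needs nonempty constraint sets, a cost Lipschitz in the decisions and a second moment, but neither continuity of the autoregression function nor uniqueness of the optimal policy.

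Several ingredients are borrowed. Generic calmness of monotone value functions goes back to Clarke [5]. Policies are transferred by projections as in [10] and by couplings as in [17]. Comparison with tightened and relaxed probability constraints appears in [12]. Chaining with brackets and its localization near minimizers come from [16] and [13], and the form of the limit is that of Shapiro's one-stage theorem [21]. The main new steps are Lemma S.1 and Proposition S.1. The latter shows that near-optimality alone keeps the brackets narrow at every stage.

## 2. MATHEMATICAL DEFINITIONS

Fix $M\ge2$. Norms of vectors are $\mathcal L_1$ norms, vector inequalities are coordinatewise, and $\mathbf 1=(1,\dots,1)$. We write $\bar x^k=(x^1,\dots,x^k)$ and $\bar X^k=X^1\times\dots\times X^k$, omitting the superscript when $k=M$. For a law $G$ on $\mathbb R^s$, let $Z_G$ be its support, $G_i$ its marginal distribution functions, $G^k$ its $k$-fold product, and $G\phi=\int\phi\,\mathrm dG$. The letter $C$ denotes constants that may change from line to line.

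The following assumptions hold throughout.

**A.1** $\xi^k=H(\xi^{k-1})+\varepsilon^k$, $k=1,\dots,M$, where $\xi^0=z^0$ is known, $H:\mathbb R^s\to\mathbb R^s$ is Borel, and the $\varepsilon^k$ are independent and identically distributed.

**A.2** The decision $x^k$ is taken after $\bar\varepsilon^{k-1}$ is observed and lies in a nonempty compact set $X^k\subset\mathbb R^n$. For given continuous maps $f^k_l:X^l\to\mathbb R^s$ and a level $\alpha\in(0,1)^s$, it has to satisfy
$$
P\Big\{\sum_{l\le k}f^k_{l,i}(x^l)\le\xi^k_i\ \Big|\ \bar\varepsilon^{k-1}\Big\}\ge\alpha_i,\qquad i=1,\dots,s. \tag{2.1}
$$

**A.3** The cost $g(\bar x,\bar z)$ is Borel, and Lipschitz in $\bar x\in\bar X$ uniformly in $\bar z$.

The initial decision $x^0$ of [11] is deterministic, and we include it in $x^1$. Let $z^k=z^k(\bar e^k)$ be the trajectory generated by innovations $\bar e$, and put $c(\bar x,\bar e)=g(\bar x,\bar z)$. We shall use the decomposition
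$$
c=c_0+c_1,\qquad c_0(\bar e)=\min_{\bar x\in\bar X}c(\bar x,\bar e). \tag{2.2}
$$
By A.3, $c_1$ is nonnegative and bounded.

A *policy* $x$ consists of Borel maps $x^k(\bar e^{k-1})\in X^k$. Under the innovation law $G$ its cost is
$$
J(G,x)=\int c(x(\bar e),\bar e)\,G^M(\mathrm d\bar e).
$$
The optimal value $\varphi_G(\alpha)$ is the infimum of $J(G,x)$ over policies satisfying (2.1) almost surely, with $\inf\emptyset=+\infty$. This is the standard policy form [8] of the recursive definition in [11]. By Fubini's theorem, randomization independent of the innovations does not lower the infimum.

## 3. PROBLEM ANALYSIS

Define the quantile vector $q_G(\alpha)$ by $q_{G,i}(\alpha_i)=\sup\{z:G\{e_i\ge z\}\ge\alpha_i\}$, and put
$$
K^k(r)=\{x\in X^k:f^k_k(x)\le r\},\qquad
h^k(q,\bar x^{k-1},\bar e^{k-1})=q+H(z^{k-1})-\sum_{l<k}f^k_l(x^l).
$$
As observed in [11], (2.1) is equivalent to
$$
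x^k\in K^k\big(h^k(q,\bar x^{k-1},\bar e^{k-1})\big) \tag{3.1}
$$
with $q=q_G(\alpha)$. We treat $q$ as a free parameter. A policy is *$(G,q)$-feasible* if (3.1) holds $G^M$-almost surely for all $k$. Let $\Phi(G,q)$ be the infimum of $J(G,x)$ over these policies. Then $\Phi(G,\cdot)$ is nonincreasing and $\varphi_G(\alpha)=\Phi(G,q_G(\alpha))$.

The next assumptions are used only where stated. In the second, $Z\subset\mathbb R^s$ is closed, $Q\subset\mathbb R^s$, and $\theta\in[0,1]$.

**B.1** $H$ and $g$ are Lipschitz.

**B.2($\theta$)** For each $k$ and all values $r,r'$ of $h^k$ on $Q\times\bar X^{k-1}\times Z^{k-1}$,
$$
K^k(r)\ne\emptyset,\qquad \Delta[K^k(r),K^k(r')]\le C\|r-r'\|^\theta,
$$
where $\Delta$ is the Hausdorff distance. If $\theta>0$, the maps $f^k_l$, $l<k$, are Lipschitz.

B.2(1) corresponds to assumption 5 of [11, Theorem 2]. B.2(0) says only that the constraint sets are nonempty, which assumptions 2 and 3 of that theorem serve to guarantee.

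Three examples delimit what can be proved. Constraints that are not mentioned are void.

**Example 1.** *Marginal distances do not suffice.* Let $s=2$, $H=0$, $X^k=\{0\}$, $f^k_l=0$, and $g=(2z^1_1-1)(2z^1_2-1)$ for $z^1\in[0,1]^2$. Let $F$ be uniform on the square and let $G$ have density $1+g$ there. The marginals coincide and the assumptions of [11, Theorem 2] hold. Nevertheless $\varphi_F=0$ and $\varphi_G=1/9$. Thus the bound (5.5) of [11] fails as stated.

**Example 2.** *Some levels must be excluded.* Let $s=1$, $H=0$, $F$ be uniform on $[0,1]$, $X^1=\{0,1\}$ and $g=-x^1$, with the constraint $x^1/2\le q$. At $\alpha=1/2$, an arbitrarily small shift of $F$ to the left changes the value by 1.

**Example 3.** *Uniform convergence can fail at every level.* Let $s=M=2$, $z^0=0$, $H(z)=(z_1,-z_1)$, and let $F$ be uniform on $[0,1]^2$. Take a nowhere dense compact set $S\subset[1/3,2/3]$ of measure $|S|>0$, and put
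$$
X^1=[-2,2]^2,\qquad X^2=\{(y,-y,0):y\in S\}\cup\{(-4,-4,1)\}.
$$
The cost is the third coordinate of $x^2$, and the constraint is $x^1+(x^2_1,x^2_2)\le q+H(z^1)$. At $x^1=q+(-a,a)$, $|a|<1/3$, the cost-to-go is the indicator of $\{e_1+a\notin S\}$, with mean $1-|S|$. Finitely many translates of $S$ cannot cover an interval. Hence, for every finite sample, the empirical mean equals 1 for some $a$. This program satisfies the assumptions of Theorem 4 with $Q=(0,1)^2$.

## 4. SOME DEFINITIONS AND AUXILIARY ASSERTIONS

### 4.1. Monotone functions

A map $\phi$ is *calm* at $u$ if it is finite near $u$ and $\|\phi(u')-\phi(u)\|\le C\|u'-u\|$ for all $u'$ near $u$.

**Definition 1.** A level $\alpha$ is *regular* for $F$ if $q_F$ is calm at $\alpha$ and $\Phi(F,\cdot)$ is calm at $q_F(\alpha)$.

**Proposition 1.** (Chabrillac and Crouzeix [3]) A coordinatewise nonincreasing real function on $\mathbb R^s$ is Fréchet differentiable almost everywhere.

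**Lemma 1.** Let $F$ have absolutely continuous marginals and let $c_0$ be $F^M$-integrable. Then preimages of Lebesgue null sets under $q_F$ are null, and almost every $\alpha$ with $\varphi_F(\alpha)<\infty$ is regular.

*Proof.* The map $q_F$ carries Lebesgue measure on $(0,1)^s$ to the product of the marginals. This proves the first assertion. By (2.2), the finite values of $\Phi(F,\cdot)$ lie in a bounded interval $[a,b]$. Replace $+\infty$ by $b+1$ and apply Proposition 1. Finally, the coordinates of $q_F$ are monotone, hence differentiable almost everywhere. □

### 4.2. Probability metrics and empirical measures

The Wasserstein distance $W(F,G)$ is the minimum of $\mathrm E\|\varepsilon-\eta\|$ over couplings $\varepsilon\sim F$, $\eta\sim G$. It equals $\sum_i\int|F_i-G_i|\,\mathrm dz$ if $s=1$ or if the laws have a common copula [6]. By Strassen's theorem [22], the Prokhorov distance $\rho(F,G)$ is the infimum of those $t$ for which some coupling satisfies $P\{\|\varepsilon-\eta\|>t\}\le t$. In particular, $\rho\le W^{1/2}$.

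Let $F_N$ be the empirical law of an independent sample $\varepsilon^{(1)},\dots,\varepsilon^{(N)}$ from $F$, and put $\mathbb B_N=\sqrt N(F_N-F)$. Let $\mathbb B$ be the centred Gaussian process on $\mathcal L_2(F)$ with covariance $\mathrm{Cov}_F$.

**Proposition 2.** (Serfling [20, Chapter 5]; Ghosh [9])

1. Let $b$ be Borel with $|b(\bar e)|\le\sum_kw(e^k)$, $w\in\mathcal L_2(F)$, and put $\psi(e)=\sum_k\mathrm E[b(\bar\varepsilon)\mid\varepsilon^k=e]$. Then $\sqrt N(F_N^Mb-F^Mb)=\mathbb B_N\psi+o_P(1)$.
2. If $q=q_F(\alpha)$ and $0<F_i'(q_i)<\infty$, then
$$
\sqrt N\big(q_{F_N,i}(\alpha_i)-q_i\big)=-\mathbb B_N1_{\{e_i\le q_i\}}/F_i'(q_i)+o_P(1).
$$

**Lemma 2.** Let $\hat G$ be the empirical law of $N$ independent random vectors, and let $G$ be the average of their laws. For Borel functions $\phi_1,\dots,\phi_b$ with values in $[0,1]$, and with $0/0=0$,
$$
\mathrm E\max_i|(G-\hat G)\phi_i|\le\sqrt{\frac{\log 2b}{2N}},\qquad
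\mathrm E\max_i\frac{((G-\hat G)\phi_i)_+^2}{G\phi_i}\le\frac{2(1+\log b)}N .
$$

*Proof.* The first bound is Hoeffding's maximal inequality [2, Chapter 2]. For $\lambda\ge0$ and $y\in[0,1]$ we have $e^{-\lambda y}\le1-(\lambda-\lambda^2/2)y$. The exponential Markov inequality therefore gives $P\{(G-\hat G)\phi>r\}\le\exp(-Nr^2/(2G\phi))$. So the second maximum exceeds $y$ with probability at most $\min(1,be^{-Ny/2})$. Integrate over $y>0$. □

## 5. MAIN RESULTS

### 5.1. Stability results

Put
$$
\sigma=\theta^{M-1},\qquad \gamma=\frac1{2-\sigma}\in[1/2,1].
$$

**Theorem 1.** Let B.1 and B.2($\theta$) hold. Let $F$ have a finite first moment, $Z_F\subset Z$ and $q_F(\alpha)\in Q$. If either

1. $\theta=1$, or
2. $0\le\theta<1$, $Q$ is open and $\alpha$ is regular for $F$,

then there is a constant $C$ such that
$$
|\varphi_F(\alpha)-\varphi_G(\alpha)|\le C\Big(W(F,G)+W(F,G)^\gamma+\|q_F(\alpha)-q_G(\alpha)\|\Big) \tag{5.1}
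$$
for every $G$ with a finite first moment, $Z_G\subset Z$ and $q_G(\alpha)\in Q$. If $F$ has absolutely continuous marginals, almost every $\alpha$ with $q_F(\alpha)\in Q$ is regular.

**Remark.** Case 1 is the corrected form of [11, Theorem 2], and it follows from the usual coupling argument. It gives the bound stated there when $s=1$ or when $F$ and $G$ have a common copula. Case 2 is the new assertion. Its constant depends on the program, on $F$ and on $\alpha$.

**Theorem 2.** Let $M\ge2$, $0<\theta<1$, $s=1$, $Z=[0,1]$ and $Q=(0,1)$, and let $F$ be uniform on $Z$. There is a program with affine $g$ and $f^k_l$, satisfying B.1 and B.2($\theta$), such that for every $\alpha\in(0,1)$:

1. $\alpha$ is regular;
2. there are laws $G^{(m)}$ on $Z$ with $q_{G^{(m)}}(\alpha)=q_F(\alpha)$, $0<W(F,G^{(m)})\to0$, and
$$
\varphi_F(\alpha)-\varphi_{G^{(m)}}(\alpha)\ge\tfrac14W(F,G^{(m)})^\gamma .
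$$

Since B.2($\theta$) implies B.2(0), letting $\theta\downarrow0$ shows that the exponent $1/2$ is also best possible for $\theta=0$.

The next theorem does not use B.2.

**Theorem 3.** Let B.1 hold, let $F$ have a finite first moment, and let $\alpha$ be regular for $F$. Then there are $C,r>0$ such that
$$
|\varphi_F(\alpha)-\varphi_G(\alpha)|\le C\big(W(F,G)+\rho(F,G)+\Delta[Z_F,Z_G]\big) \tag{5.2}
$$
for every $G$ with a finite first moment and $\rho(F,G)+\Delta[Z_F,Z_G]<r$. If $F$ has absolutely continuous marginals, this applies at almost every level at which the program is feasible.

**Remark.** The support term cannot be omitted. Take $s=1$, $z^0=0$, $H(z)=z$, $X^1=[-3,3]$, $g=-x^1$, and the second-stage constraint $x^1\le q+z^1$. For $G$ on $[-1,1]$ the value is $-q_G(\alpha)-\min Z_G$.

### 5.2. Empirical estimates results

As in [11], one sample is used at all stages. For a policy $x$ define
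$$
\psi_x(e)=\sum_{k=1}^M\mathrm E_F\big[c(x(\bar\varepsilon),\bar\varepsilon)\mid\varepsilon^k=e\big].
$$

**Theorem 4.** Suppose that

1. $F$ has absolutely continuous marginals,
2. $|c(\bar x,\bar e)|\le\sum_kw(e^k)$ for some $w\in\mathcal L_2(F)$,
3. B.2(0) holds with $Z=Z_F$ and an open set $Q$.

Then:

(a) For every regular $\alpha$ with $q_F(\alpha)\in Q$, we have $\varphi_{F_N}(\alpha)-\varphi_F(\alpha)=O_P(N^{-1/2})$.

(b) For almost every $\alpha$ with $q=q_F(\alpha)\in Q$, optimal policies exist, $\varphi_F$ is differentiable at $\alpha$, and
$$
\sqrt N\big(\varphi_{F_N}(\alpha)-\varphi_F(\alpha)\big)\ \xrightarrow{\ d\ }\ \inf_{x\text{ optimal}}\mathbb B(\psi_x+\chi),\qquad
\chi(e)=\sum_{i=1}^s\frac{\partial\varphi_F}{\partial\alpha_i}(\alpha)\,1_{\{e_i\le q_i\}} . \tag{5.3}
$$
The infimum is taken over any countable $\mathcal L_2(F)$-dense subset of $\{\psi_x:x\text{ optimal}\}$ and is finite almost surely. If the optimal policy is almost surely unique, the limit is centred normal with variance $\mathrm{Var}_F(\psi_x+\chi)$.

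**Remark.** B.1 is not assumed, so threshold autoregressions are covered. Under B.1, assumption 2 follows from $\mathrm E\|\varepsilon^1\|^2<\infty$. If also B.2(1) holds and the marginal densities are bounded away from zero near the quantiles, then $\alpha$ is regular by (S.2) below. In the setting of [11, Theorems 4 and 5], part (a) therefore gives the endpoint rate without exceptional levels, with second moments in place of exponential tails.

All four theorems are proved in the Appendix.

## APPENDIX

### Part 1. Constraint sets

Under B.1, fix $\Lambda\ge1$ such that $\|H(z^k(\bar e))-H(z^k(\bar e'))\|\le\Lambda\max_l\|e^l-e'^l\|$ for all $k\le M$.

**Lemma S.1.** Let B.1 and B.2($\theta$) hold. Let $F,G$ be laws on $Z$ with finite first moments, and put $W=W(F,G)$. For $q\in Q$ and $0<t\le1$,
$$
\Phi(G,q)\le\Phi(F,q-\Lambda t\mathbf 1)+Ct^{\sigma-1}W. \tag{S.1}
$$
If $\theta=1$, then for $q,q'\in Q$,
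$$
|\Phi(G,q)-\Phi(F,q')|\le C(W+\|q-q'\|). \tag{S.2}
$$
The constants do not depend on $F,G,q,q',t$.

*Proof.* Let $(\varepsilon^k,\eta^k)$ be independent optimal couplings of $F$ and $G$. Put $\delta=\max_k\|\varepsilon^k-\eta^k\|$, so that $\mathrm E\delta\le MW$.

Take an $(F,q-\Lambda t\mathbf 1)$-feasible policy; if there is none, (S.1) is trivial. Let $x^k$ be its decisions along $\bar\varepsilon$. Recursively, let $y^k$ be a point of $K^k(h^k(q,\bar y^{k-1},\bar\eta^{k-1}))$ nearest to $x^k$, selected measurably [18, Chapter 14]. Each $\varepsilon^k$ can be generated from $\eta^k$ and an independent uniform variable. Thus $y$ is a randomized $(G,q)$-feasible policy.

If $\delta\le t$, the slack $\Lambda t\mathbf 1$ absorbs the change in $H$, and induction gives $\bar y=\bar x$. In every case $y^1=x^1$ and $x^k\in K^k(h^k(q,\bar x^{k-1},\bar\varepsilon^{k-1}))$. For $\theta>0$, B.2($\theta$) yields
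$$
\|y^k-x^k\|\le C\Big(\delta+\sum_{l<k}\|y^l-x^l\|\Big)^\theta . \tag{S.3}
$$
For $\delta\le1$ we obtain inductively $\|y^k-x^k\|\le C\delta^{\theta^{k-1}}\le C\delta^\sigma$. If $\delta>1$ or $\theta=0$, the bound $C\delta^\sigma$ follows from compactness. Consequently
$$
\|\bar y-\bar x\|\le C\delta^\sigma1_{\{\delta>t\}}\le Ct^{\sigma-1}\delta .
$$
Since $|c(\bar y,\bar\eta)-c(\bar x,\bar\varepsilon)|\le C(\delta+\|\bar y-\bar x\|)$, taking expectations proves (S.1).

For $\theta=1$, start from an $(F,q')$-feasible policy instead. Then (S.3) holds for all $k\ge1$ with $\delta+\|q-q'\|$ in place of $\delta$. This gives one side of (S.2), and symmetry gives the other. □

*Proof of Theorem 1.* Case 1 is (S.2), and the last assertion follows from Lemma 1.

In case 2 put $q=q_F(\alpha)$, $q'=q_G(\alpha)$ and $t=W^\gamma$. We may assume $t>0$, and then $t^{\sigma-1}W=t$. If $t+\|q'-q\|$ is below a suitable fixed threshold, the points $q'\pm\Lambda t\mathbf 1$ lie in $Q$ and in the neighbourhood of $q$ given by calmness. Two applications of (S.1), with the roles of the laws exchanged, give
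$$
\Phi(F,q'+\Lambda t\mathbf 1)-Ct\le\Phi(G,q')\le\Phi(F,q'-\Lambda t\mathbf 1)+Ct .
$$
Calmness now yields (5.1). Above the threshold, (5.1) follows from the bound $|\varphi_F-\varphi_G|\le C(1+W)$, which is a consequence of (2.2) and B.1. □

*Proof of Theorem 2.* *Auxiliary functions.* Put $r_k=2^{-\theta^{k-M}}$ for $1\le k\le M$. Then $r_k=r_{k-1}^\theta$, $r_M=1/2$ and $r_1^\sigma=1/2$. For $2\le k\le M$ write $r=r_{k-1}$ and $r'=r_k$. Let $\phi_k$ be the continuous nondecreasing map of $[0,1]$ onto itself that is affine on $[r,1-r]$ and satisfies
$$
\phi_k(ra)=r'\phi_k(a),\qquad\phi_k(1-a)=1-\phi_k(a).
$$
It maps the generation-$m$ intervals of the Cantor construction with ratio $r$ onto those with ratio $r'$. Extend it by 0 on the left and by 1 on the right.

On the middle gap of a generation-$m$ interval its slope is $(r'/r)^m(1-2r')/(1-2r)$. An interval of length $\ell\in(r^{m+1},r^m]$ meets at most two generation-$m$ intervals, and elsewhere the slope is at most $(r'/r)^m$. The increment of $\phi_k$ on it is therefore at most $3r^{m\theta}\le3(\ell/r)^\theta$. So $\phi_k$ is $\theta$-Hölder. For $k<M$ the slopes are bounded away from zero and the gaps have full measure. Hence there is $\lambda>0$ with
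$$
\phi_k(a+y)\ge\min\{1,\phi_k(a)+\lambda y\},\qquad a,y\ge0,\quad 2\le k<M. \tag{S.4}
$$

*The program.* Let $z^0=-2$ and $H(z)=\min(z+2,3)$. For innovations in $[0,1]$ we have $H(z^0)=0$, $H(z^1)=e^1+2$, and $H(z^k)=3$ for $k\ge2$. Let $X^1=[0,1]$, and for $k\ge2$ let $x^k=(a^k,b^k)$ range over the graph of $\phi_k$ on $[-1,1]$. Choose affine $f^k_l$, with $f^k_k=a^k$ for $k\ge2$, so that (3.1) reads
$$
y:=q-x^1\ge0,\qquad a^2\le y+e^1,\qquad a^k\le y+b^{k-1}\quad(k\ge3).
$$
For all past decisions the upper bounds on $a^k$ are at least $-1$. Thus B.2($\theta$) holds.

For given $y\ge0$ and $e^1=e$, the largest attainable $b^M$ is
$$
\Psi_y(e)=\phi_M\big(y+\phi_{M-1}(y+\dots+\phi_2(y+e))\big).
$$
By (S.4), $\min\{1,y+\phi_k(a)\}\le\phi_k(a+y/\lambda)$ for $k<M$. Moving the shifts inwards gives $\Psi_y(e)\le\Psi_0(e+Ly)$, where $L=\sum_{l=0}^{M-2}\lambda^{-l}$. Since $0\le\Psi_0\le1$, it follows that $F\Psi_y\le F\Psi_0+Ly$.

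Take $g=-Lx^1-b^M$. Then $y=0$ is optimal under $F$, and $\Phi(F,q)=-Lq-F\Psi_0$ on $Q$. As $q_F(\alpha)=1-\alpha$, every level is regular.

*The perturbation.* The Cantor construction with ratio $r_1$ has $2^m$ disjoint intervals of length $t=r_1^m$ in generation $m\ge1$. On each of them $\Psi_0$ rises by $2^{-m}=t^\sigma$, symmetrically about the midpoint. Obtain $G^{(m)}$ by moving the mass of each such interval to its right endpoint, except for an interval containing $1-\alpha$. The quantile is unchanged, and $0<W(F,G^{(m)})\le2^mt^2=t^{2-\sigma}$. The policy with $y=0$ shows that
$$
\varphi_F(\alpha)-\varphi_{G^{(m)}}(\alpha)\ge(2^m-1)\,t\,2^{-m-1}\ge t/4\ge\tfrac14W(F,G^{(m)})^\gamma. \qquad\square
$$

*Proof of Theorem 3.* Let $t>\max\{\rho(F,G),\Delta[Z_F,Z_G]\}$ be small, and take a coupling with $P\{\|\varepsilon-\eta\|>t\}\le t$. Put $\tilde\varepsilon=\varepsilon$ if $\|\varepsilon-\eta\|\le t$. Otherwise draw $\tilde\varepsilon$ from $F$ conditioned on the open ball of radius $t$ about $\eta$. This ball has positive $F$-measure because $t>\Delta[Z_F,Z_G]$. Then $\|\tilde\varepsilon-\eta\|\le t$, and the law of $\tilde\varepsilon$ is absolutely continuous with respect to $F$.

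Use independent copies of this construction at all stages. An $(F,u-\Lambda t\mathbf 1)$-feasible policy, evaluated at the $\tilde\varepsilon^k$, is then a randomized $(G,u)$-feasible policy. With probability at least $1-Mt$ we have $\tilde\varepsilon^k=\varepsilon^k$ for all $k$. Since $c_1$ is bounded and Lipschitz, its expectation changes by at most $Ct$. That of $c_0$ changes by at most $CW$, where $W=W(F,G)$. By symmetry, for every $u$,
$$
\Phi(F,u+\Lambda t\mathbf 1)-C(t+W)\le\Phi(G,u)\le\Phi(F,u-\Lambda t\mathbf 1)+C(t+W).
$$
The coupling also gives
$$
q_F(\alpha+t\mathbf 1)-t\mathbf 1\le q_G(\alpha)\le q_F(\alpha-t\mathbf 1)+t\mathbf 1 .
$$
Take $u=q_G(\alpha)$, use regularity, and let $t$ decrease to its lower bound. The last assertion is Lemma 1. □

### Part 2. Objective functions

We work under the assumptions of Theorem 4. Multiplying $g$ by a positive constant, we may assume $c_1\le1$. Until the final proof we omit $c_0$, so that $0\le c\le1$. We may also replace $Q$ by $Q+\mathbb R^s_+$.

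Let $u\in Q$ and let $G$ be a law on $Z$. By B.2(0) and measurable selection, a $(G,u)$-feasible policy can be changed on a null set so that (3.1) holds on all of $Z^M$. Therefore
$$
0\le\Phi(G,u)\le1,\qquad|\Phi(G,u)-\Phi(F,u)|\le M\sup_A|G(A)-F(A)|. \tag{S.5}
$$

The first lemma is a standard compactness argument for randomized policies.

**Lemma S.2.** Let $q\in Q$, let $p$ be bounded and Borel, and let $(x_\nu)$ be a minimizing sequence of policies for $\Phi(F,q)$. Then some optimal policy $x$ satisfies $F(p\psi_x)\le\liminf_\nu F(p\psi_{x_\nu})$.

*Proof.* Pass to a subsequence realizing the lower limit along which the laws of $(x_\nu(\bar\varepsilon),\bar\varepsilon)$ converge weakly, say to $\mu$. The marginal of $\bar\varepsilon$ is fixed. By Lusin's theorem for maps into $C(\bar X)$, integrals therefore converge for all bounded functions that are continuous in $\bar x$ and Borel in $\bar e$. Apply this to $c$, to the truncated violation of (3.1), and to $c(\bar x,\bar e)\sum_kp(e^k)$, whose expectation under a policy $x$ is $F(p\psi_x)$.

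Under $\mu$, the variable $e^k$ remains independent of $(\bar x^k,\bar e^{k-1})$. Successive disintegration thus represents $\mu$ by a randomized policy. This policy is feasible and has cost $\Phi(F,q)$. Almost every value of the randomization gives an optimal policy, and one of these satisfies the required inequality. □

Fix increasing finite $\sigma$-fields $\mathcal A_m$ that generate the Borel sets of $\mathbb R^s$, with $\mathcal A_0$ trivial. Let $\Pi_m$ denote conditional expectation given $\mathcal A_m$ under $F$.

**Lemma S.3.** For almost every $q\in Q$, $\Phi(F,\cdot)$ is differentiable at $q$ and the following holds for every $m$. As $t\downarrow0$,
$$
\Phi((1+tp)F,q+tv)=\Phi(F,q)+t\big(\nabla\Phi(F,q)\cdot v+S(p)\big)+o(t), \tag{S.6}
$$
uniformly over bounded sets of $v\in\mathbb R^s$ and of $\mathcal A_m$-measurable $p$ with $Fp=0$. Here $S(p)$ is the infimum of $F(p\psi_x)$ over the policies optimal for $(F,q)$.

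*Proof.* For small $t$ the laws $F$ and $(1+tp)F$ have the same feasible policies. Uniformly in $x$,
$$
J((1+tp)F,x)=J(F,x)+tF(p\psi_x)+O(t^2).
$$
For each $m$ choose a countable dense set of functions $p$. For these $p$ and rational $r$, put
$$
\Phi_{p,r}(u)=\inf\{J(F,x):x\text{ is }(F,u)\text{-feasible},\ F(p\psi_x)\le r\},
$$
now with $\inf\emptyset=2$. These functions and $\min\{\Phi(F,\cdot),2\}$ are nonincreasing. By Proposition 1 they are all differentiable at almost every $q\in Q$. Fix such a $q$.

If $r>S(p)$, then $\Phi_{p,r}\ge\Phi(F,\cdot)$ on $Q$ with equality at $q$, so the gradients agree. The left side of (S.6) is therefore at most $\Phi(F,q)+t(\nabla\Phi(F,q)\cdot v+r)+o(t)$.

If $r<S(p)$, Lemma S.2 gives $\Phi_{p,r}(q)>\Phi(F,q)$. By continuity at $q$, policies with $F(p\psi_x)\le r$ remain suboptimal by a fixed amount for small $t$. The left side of (S.6) is then at least $\Phi(F,q+tv)+tr-O(t^2)$.

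This proves (S.6) for the chosen $p$ and each $v$. Up to $O(t)$, the difference quotients are uniformly Lipschitz in $p$, which ranges over a finite-dimensional space. They are monotone in $v$, and their limit is continuous. Finite grids in $p$ and $v$ now give the uniform statement. □

Define
$$
\tilde F=\tilde F_{N,m}=\sum_AF_N(A)\,F(\cdot\mid A),
$$
where $A$ runs over the atoms of $\mathcal A_m$ with $F(A)>0$. Then $\tilde F=(1+p_N/\sqrt N)F$, where $p_N$ is $\mathcal A_m$-measurable and bounded in probability, and
$$
F(p_N\psi)=\mathbb B_N(\Pi_m\psi). \tag{S.7}
$$
For fixed $m$, the distance $\tau=\sup_A|\tilde F(A)-F(A)|$ satisfies $\mathrm E\tau^2=O(1/N)$.

**Proposition S.1.** Let $\Phi(F,\cdot)$ be calm at $q\in Q$, let $v\in\mathbb R^s$, and put $u=q+v/\sqrt N$. Then
$$
\kappa_m:=\limsup_{N\to\infty}\sqrt N\,\mathrm E\big|\Phi(\tilde F_{N,m},u)-\Phi(F_N,u)\big|<\infty .
$$
If the conclusion of Lemma S.3 holds at $q$, then $\kappa_m\to0$.

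*Proof.* Take $N$ so large that $u\in Q$. Put $Y=\Phi(\tilde F,u)-\Phi(F_N,u)$ and $j_N=\lceil\log_2N\rceil$. Constants $C$ do not depend on $N$, $m$, or the resolutions $j,j_0$ below.

The empirical problem is a compact optimization problem on a finite tree. Its value is attained and is lower semicontinuous in the finitely many right-hand sides and cost functions, hence measurable.

Call the atom containing $\varepsilon^{(i)}$ its *label*. Given the labels, the sample points are independent and the average of their laws is $\tilde F$.

*Step 1: bias.* Given the labels, fix a policy that is nearly optimal for $(\tilde F,u)$ and feasible on all of $Z^M$. Its cost under $\tilde F$ and its conditional expected cost under $F_N$ are both averages over $N^M$ index tuples. The terms with distinct indices agree. Hence $\mathrm EY\ge-M^2/N$, and so
$$
\mathrm E|Y|\le2\,\mathrm EY_++M^2/N. \tag{S.8}
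$$

*Step 2: finite relaxations.* For $j\ge1$, divide $X^l$ into *cells* according to the half-open dyadic cube of side $2^{-j}$ that contains $(x,f^l_l(x),\dots,f^M_l(x))$. The partitions are nested, and $\bar X$ has at most $e^{Cj}$ product cells. Replace $c(\cdot,\bar e)$ and each coordinate of each $f^k_l$ by their infima over cells. Denote the results by $c^{[j]}$ and $f^{k[j]}_l$.

For histories in $Z$, define $V^M_j=c^{[j]}$ and
$$
V^{k-1}_j(\bar x^{k-1},\bar e^{k-1})=\min\Big\{\tilde FV^k_j(\bar x^k,\bar e^{k-1},\cdot):\ x^k\in X^k,\ \sum_{l\le k}f^{k[j]}_l(x^l)\le u+H(z^{k-1})\Big\}.
$$
These functions are Borel, take values in $[0,1]$, are constant on cells, and are nondecreasing in $j$.

An optimal policy of the relaxed problem is $(\tilde F,u+M2^{-j}\mathbf 1)$-feasible, and $c\le c^{[j]}+C2^{-j}$. Consequently
$$
\Phi(\tilde F,u)-V^0_j\le d_j:=\Phi(\tilde F,u)-\Phi(\tilde F,u+M2^{-j}\mathbf 1)+C2^{-j}.
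$$
As $\Phi(F,\cdot)$ is bounded on $Q$, its calmness inequality extends to all of $Q$. Together with (S.5), this gives
$$
0\le d_j\le C(2^{-j}+\tau+N^{-1/2}). \tag{S.9}
$$

*Step 3: sampling errors.* Below, $\tilde F$ and $F_N$ act on the variable $e^k$. Put $U^k_j=V^k_{j+1}-V^k_j\in[0,1]$ and
$$
D^k_j=\int\max_{\bar x^k}|(\tilde F-F_N)V^k_j|\,\mathrm dF_N^{k-1},\qquad D=\sum_{k=1}^M\max_{j\le j_N}D^k_j,
$$
$$
T^k_j=\int\max_{\bar x^k}\frac{((\tilde F-F_N)U^k_j-M/N)_+^2}{\tilde FU^k_j}\,\mathrm dF_N^{k-1}.
$$
Each integral is an average over index tuples $I$ of length $k-1$. Fix $I$, and condition on the labels and on the sample points indexed by $I$. The functions of $e^k$ above are then deterministic. In the measure $F_N$ acting on $e^k$, replace the points indexed by $I$ with fresh independent points having the same labels. This changes each empirical mean by at most $M/N$, and Lemma 2 applies with $G=\tilde F$. We obtain
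$$
\mathrm ED\le C\sqrt{j_N/N},\qquad\mathrm ET^k_j\le Cj/N. \tag{S.10}
$$

At a fixed resolution $j_0$ we need a finer bound. Replacing $\tilde F$ by $F$ in the recursion changes $V^k_{j_0}$ by at most $M\tau$. The resulting deterministic functions converge pointwise as $N\to\infty$, say to $V^k_*$. Indeed, each coordinate of $u$ is monotone in $N$. For a fixed history, each of the finitely many relaxed inequalities is therefore eventually true or eventually false. Backward induction and dominated convergence give the limit.

After the replacement of points just described, the conditional variance of the empirical mean of a function $\phi$ is at most $N^{-1}\tilde F(\phi-\phi')^2$, for any $\mathcal A_m$-measurable $\phi'$. Take $\phi=V^k_{j_0}$ and $\phi'=\Pi_mV^k_*$, with $\Pi_m$ acting on $e^k$. Tuples with repeated indices have total weight $O(1/N)$, the other tuples give histories with law $F^{k-1}$, and $\mathrm E\tau\to0$. Hence
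$$
\limsup_N\sqrt N\sum_k\mathrm ED^k_{j_0}\le\beta_{j_0,m}:=\sum_k\ \sum_{\text{cells of }\bar X^k}\|V^k_*-\Pi_mV^k_*\|_{\mathcal L_2(F^k)} . \tag{S.11}
$$
The functions $V^k_*$ do not depend on $m$. By martingale convergence, $\beta_{j_0,m}\to0$ as $m\to\infty$.

*Step 4: the relaxations are close along an optimal policy.* Let $\hat x$ be optimal for $(F_N,u)$. Let $a^k_j$ and $b^k_j$ be the $F_N^M$-averages of $V^k_j$ and of $\tilde FV^k_j$ along $\hat x$. The policy is feasible in every relaxation, and its first $k$ decisions do not depend on $e^k$. Thus
$$
a^0_j=V^0_j,\qquad a^{k-1}_j\le b^k_j,\qquad|b^k_j-a^k_j|\le D^k_j,\qquad a^M_j\le\Phi(F_N,u). \tag{S.12}
$$
It follows that $V^0_j-D\le b^k_j\le\Phi(F_N,u)+D$ for all $k$ and all $j\le j_N$. On the event $\{Y\ge0\}$ we obtain, for $j<j_N$,
$$
0\le b^k_{j+1}-b^k_j\le d_j+2D. \tag{S.13}
$$

*Step 5: chaining.* By (S.12), $Y\le d_{j_N}+\sum_k(b^k_{j_N}-a^k_{j_N})$. Write $V^k_{j_N}=V^k_{j_0}+\sum_{j_0\le j<j_N}U^k_j$. By the Cauchy–Schwarz inequality, the average of $(\tilde F-F_N)U^k_j$ along $\hat x$ is at most $M/N+\big(T^k_j(b^k_{j+1}-b^k_j)\big)^{1/2}$. Using (S.13), we get
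$$
Y_+\le d_{j_N}+\sum_kD^k_{j_0}+\sum_k\sum_{j_0\le j<j_N}\Big(\frac MN+\sqrt{T^k_j(d_j+2D)}\Big).
$$
By (S.9), (S.10) and the Cauchy–Schwarz inequality again,
$$
\sqrt N\,\mathrm E\sqrt{T^k_j(d_j+2D)}\le C\sqrt{j2^{-j}}+\sqrt j\;O\big((j_N/N)^{1/4}\big),
$$
uniformly in $j$ for fixed $m$. The second terms sum to $o(1)$ over $j<j_N$. With (S.8) and (S.11), this yields
$$
\kappa_m\le2\limsup_N\sqrt N\,\mathrm Ed_{j_N}+2\beta_{j_0,m}+C\sum_{j\ge j_0}\sqrt{j2^{-j}} .
$$
The first term is finite by (S.9). If (S.6) holds, then $\sqrt Nd_{j_N}\to0$ in probability, because $\sqrt N2^{-j_N}\to0$. By (S.9) this sequence is bounded in $\mathcal L_2$, so the first term vanishes. Now let $m\to\infty$, and then $j_0\to\infty$. □

*Proof of Theorem 4.* Put $q=q_F(\alpha)$ and $q_N=q_{F_N}(\alpha)$. By Proposition 2, the term $c_0$ contributes $\mathbb B_N\psi^0+o_P(1)$ to the normalized error, where $\psi^0(e)=\sum_k\mathrm E[c_0(\bar\varepsilon)\mid\varepsilon^k=e]$. It adds $\psi^0$ to every $\psi_x$ and affects neither the optimal policies nor $\chi$. We keep the notation $\Phi,\psi_x$ for the cost $c_1$, and put
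$$
Y_N(v)=\sqrt N\big(\Phi(F_N,q+v/\sqrt N)-\Phi(F,q)\big).
$$
The remaining contribution is $Y_N(\sqrt N(q_N-q))$.

(a) Let $t_N=O_P(N^{-1/2})$ be the largest Kolmogorov distance between the marginals of $F_N$ and $F$. When $t_N$ is small, $q_F(\alpha+t_N\mathbf 1)\le q_N\le q_F(\alpha-t_N\mathbf 1)$. Regularity gives $\sqrt N(q_N-q)=O_P(1)$. In particular, the empirical problem is feasible with probability tending to one. Since $\tilde F_{N,0}=F$, Proposition S.1 and calmness give $Y_N(\pm r\mathbf 1)=O_P(1)$ for each $r>0$. Monotonicity of $Y_N$ proves (a).

(b) By Lemma 1, for almost every $\alpha$ under consideration the conclusion of Lemma S.3 holds at $q$. Also $0<F_i'(q_i)<\infty$ for all $i$ and almost every $\alpha$, because this holds almost surely under each marginal. Fix such an $\alpha$. Optimal policies exist by Lemma S.2, and the chain rule gives
$$
\partial\varphi_F/\partial\alpha_i=-\partial_i\Phi(F,q)/F_i'(q_i).
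$$

Put $S_{N,m}=\inf_{x\text{ optimal}}\mathbb B_N(\Pi_m\psi_x)$. By (S.6), (S.7) and Proposition S.1, for all $v$ and all $r>0$,
$$
\lim_m\limsup_NP\big\{|Y_N(v)-\nabla\Phi(F,q)\cdot v-S_{N,m}|>r\big\}=0. \tag{S.14}
$$
Hence $Y_N(v)-Y_N(0)\to\nabla\Phi(F,q)\cdot v$ in probability. By monotonicity the convergence is uniform on bounded sets. Proposition 2 now gives
$$
\sqrt N\big(\varphi_{F_N}(\alpha)-\varphi_F(\alpha)\big)=Y_N(0)+\mathbb B_N(\psi^0+\chi)+o_P(1). \tag{S.15}
$$

For fixed $m$, $S_{N,m}$ is a Lipschitz function of the finitely many variables $\mathbb B_N1_A$, $A\in\mathcal A_m$. By the central limit theorem,
$$
S_{N,m}+\mathbb B_N(\psi^0+\chi)\xrightarrow{\ d\ }S_m+\mathbb B(\psi^0+\chi),\qquad S_m=\inf_{x\text{ optimal}}\mathbb B(\Pi_m\psi_x).
$$

It remains to identify $\lim_mS_m$. Let $\Gamma$ be a countable dense subset of $\{\psi_x:x\text{ optimal}\}$, and put $S_\infty=\inf_{\psi\in\Gamma}\mathbb B\psi$. The infimum defining $S_m$ may also be taken over $\Gamma$. Let $\mathcal G_m$ be generated by $\mathbb B1_A$, $A\in\mathcal A_m$. Then $\mathbb B(\Pi_m\psi)=\mathrm E[\mathbb B\psi\mid\mathcal G_m]\to\mathbb B\psi$ almost surely, and so $\limsup_mS_m\le S_\infty$.

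The variable $S_m$ is the limit in law of $\sqrt N(\Phi(\tilde F_{N,m},q)-\Phi(F,q))$. Proposition S.1 with $v=0$ therefore gives $\mathrm E|S_m|\le\kappa_0+\kappa_m$. Fatou's lemma, applied to $\mathbb B(\Pi_m\psi)-S_m\ge0$ for one $\psi\in\Gamma$, shows that $S_\infty$ is integrable. Consequently $S_m\ge\mathrm E[S_\infty\mid\mathcal G_m]\to S_\infty$, and $S_m\to S_\infty$ almost surely.

Together with (S.14) and (S.15), the approximation theorem for convergence in distribution [1, Theorem 3.2] proves (5.3). □
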